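# Solving All Systems of Random Quadratic Equations at the Information Limit Requires Linearly Many Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian $m\times n$ matrix $A$ determines every signal $x$ from the amplitudes $|Ax|$ once $m\ge 2n-1$ in the real case, or $m\ge 4n-4$ in the complex case. Truncated amplitude flow and its successors aim to reach this limit in linear time. This paper proves that no method of their kind can do so for all signals. For $m\le 3n$ real or $m\le 5n$ complex equations, there is a distribution of signals, depending on $A$, on which every algorithm that uses at most $cn$ products with $A$ and $A^*$ returns an almost orthogonal estimate, except with exponentially small probability. The algorithm may be adaptive, randomized and computationally unbounded, and no hardness assumption is made. The hard signals have nearly constant amplitudes. In the real case we show that such flatness is the only obstruction to finding a correlated estimate, and that the obstruction disappears for $m\ge 10n$.

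## I. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We wish to find $x\in\mathbb F^n$, up to a unimodular factor, from
$$\psi_i=|a_i^*x|,\qquad 1\le i\le m, \tag{1}$$
where the rows $a_i^*$ of $A$ are independent standard Gaussian vectors. Almost surely, (1) identifies *every* $x$ if $m\ge 2n-1$ in the real case [2], or $m\ge 4n-4$ in the complex case [3].

Wang, Giannakis and Eldar [1] identified efficient recovery near this information limit as the main challenge for random quadratic systems. Their truncated amplitude flow (TAF) performs two matrix–vector products per iteration. It provably converges at a geometric rate when $m/n$ exceeds an unspecified constant. In their experiments, it succeeds in over half of the real trials at $m=2n$. It succeeds in all trials from about $3n$ real or $4.5n$ complex equations.

The limit concerns all signals at once, whereas the experiments draw $x$ independently of $A$. The question studied here is whether a better initialization, loss function or truncation rule could give a fast solver that attains the limit for all signals.

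### A. Prior art

For sufficiently large $m/n$, all signals can be recovered simultaneously by PhaseLift [4], and in linear time by truncated Wirtinger flow [5].

For a signal independent of $A$, much smaller ratios suffice. Spectral methods find a correlated estimate when $m/n>1/2$ in the real case and $m/n>1$ in the complex case [6]. In the real case, approximate message passing (AMP) reaches any fixed accuracy in $O(\log n)$ iterations when $m/n$ exceeds about $1.13$ [7], [8]. Ma, Xu and Maleki [9] point out that such thresholds can lie below the injectivity limit because the signal does not depend on $A$. Lattice reduction, which reads the whole matrix to high precision, solves the noiseless real problem for a fixed signal with $n+1$ equations [10].

The lower bounds for first-order methods in [11] treat an independent signal and a fixed number of iterations. In the real Gaussian model they cannot apply above the AMP threshold, which is well below $2$.

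Several earlier ideas enter our proof.

- Gaussian data have non-Gaussian projections when $m/n$ is bounded [12], [13]. Montanari and Zhou [13] obtain them by a second moment argument.
- Hidden directions with constant amplitudes are believed to be hard to find [14].
- Exponentially likely events can be transferred from a planted model to an unplanted one [15].
- Simchowitz, El Alaoui and Recht [16] use truncated likelihood ratios to prove logarithmic matrix–vector lower bounds for PCA. A conditioning argument that preserves the form of the unexplored matrix appears in [17].

### B. This paper

We answer the question in the negative over both fields. Throughout $2n-1\le m\le 3n$ (real) and $4n-4\le m\le 5n$ (complex), recovering all signals takes $\Theta(n)$ products. Up to a constant factor, nothing beats reading $A$ column by column. The main technical step is a lower bound that remains valid for linearly many exact, adaptive, two-sided products. We also give a converse with an explicit sampling ratio.

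Section II defines the algorithms and the hard signals, and Section III states the results. Section IV contains the main arguments, and the Appendix proves the supporting statements.

Put $\beta=1$ for $\mathbb R$ and $\beta=2$ for $\mathbb C$. A standard Gaussian vector has density proportional to $e^{-\beta\|z\|^2/2}$, and $\chi^2_k$ denotes its squared norm in $\mathbb F^k$. A *random phase* is uniform on $\{\theta\in\mathbb F:|\theta|=1\}$. We write $P_V$ for the orthogonal projection onto $V$.

## II. Product Algorithms and Flat Signals

### A. Product algorithms

**Definition 1.** A *product algorithm* receives $\psi$ and a random seed. It adaptively requests exact products $Av$ or $A^*u$, and outputs a unit vector $z$. Its requests and output are arbitrary measurable functions of what it has seen. It has *$b$ bits of advice* if it also receives a $b$-bit string that may depend arbitrarily on $(A,x)$.

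The definition covers power and Lanczos iterations on $A^*\operatorname{diag}(\omega)A$. It covers gradient, momentum and quasi-Newton methods for any loss depending on $Az$, $z$ and $\psi$, with any truncation or reweighting rule. It also covers AMP.

The initialization of TAF additionally uses the row norms $\|a_i\|$. It is covered when these are replaced by $\sqrt n$, from which they differ by a relative $O(\sqrt{\log n/n})$. Reading a single row costs one product, so our bound says nothing about methods that read all rows individually.

### B. Signals with flat amplitudes

Initialization methods rely on the contrast between small and large amplitudes. We choose $x$ to reduce this contrast.

Let $\theta$ be a random phase and $N$ an independent standard Gaussian scalar. Let $\mu$ be the law of
$$\sqrt{\nu\lambda}\,\theta+\sqrt{1-\nu}\,N,$$
and put $\kappa=\int(|g|^2-1)^2\,d\mu(g)$. Direct calculation gives
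$$\kappa=(1-\nu+\nu\lambda-1)^2+\frac2\beta\big(2\nu\lambda(1-\nu)+(1-\nu)^2\big).$$
We use the following parameters, for which $\delta\kappa<1$.

| $\mathbb F$ | $\delta$ | $\nu$ | $\lambda$ | $\kappa$ |
|---|---|---|---|---|
| $\mathbb R$ | $3$ | $0.91$ | $2/3$ | $0.3266\ldots$ |
| $\mathbb C$ | $5$ | $0.9$ | $4/5$ | $0.1864$ |

Let $w$ be the density of $\mu$ with respect to the standard Gaussian law, and let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb F^n$. The hard distribution is
$$\pi_A(dx)=\frac1{Z(A)}\prod_{i=1}^m w(a_i^*x)\,\sigma(dx), \tag{2}$$
where $Z(A)$ is the normalizing constant. It does not depend on the algorithm.

## III. Main Results

**Theorem 1 (Lower bound).** *Let $\delta=3$ for $\mathbb F=\mathbb R$ and $\delta=5$ for $\mathbb F=\mathbb C$. For every $\epsilon>0$ there is $c>0$ such that the following holds for all large $n$ and all $n\le m\le\delta n$. Draw a standard Gaussian $A$, then draw $x\sim\pi_A$, and set $\psi=|Ax|$. Every product algorithm with at most $cn$ products and at most $cn$ bits of advice satisfies*
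$$\Pr\big(|z^*x|\ge\epsilon\big)\le e^{-cn}.$$

Say that an algorithm *recovers all signals* if, for $A$ in a set of probability at least $1/2$ and for every unit $x$, it achieves $\min_{|\theta|=1}\|z-\theta x\|\le 1/2$ with probability at least $1/2$ over its seed.

**Corollary 1.** *For $2n-1\le m\le 3n$ real equations, or $4n-4\le m\le 5n$ complex equations, the number of products needed to recover all signals is $\Theta(n)$.*

The lower bound follows from Theorem 1. For the upper bound, $n$ products reveal $A$, which determines $x$ by [2], [3].

With a dense matrix, $cn$ products cost order $n^3$ operations, compared with the $O(n^2\log n)$ of a flow that runs for $O(\log n)$ iterations. The range of Theorem 1 includes the ratios $3$ and $4.5$ at which TAF succeeded in every trial of [1]. There is no conflict, since those signals were independent of $A$.

The next result shows that flatness is necessary for this kind of failure. Below, $\mathbf 1$ is the all-ones vector.

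**Theorem 2 (Converse).** *Let $\mathbb F=\mathbb R$, and fix $\Delta\ge1$ and $0<\epsilon<1$. There are $c>0$ and a product algorithm, using $O(\log n)$ products and $O(mn\log n)$ operations, with the following properties. For large $n$ and $n\le m\le\Delta n$, with probability at least $1-e^{-cn}$ over $A$:*

1. *For every unit $x$ with $\|\psi-\mathbf 1\|^2\ge(1+\epsilon)n$, the output satisfies $|z^*x|\ge c$ with probability at least $0.9$ over the seed.*
2. *If $m\ge10n$, every unit $x$ satisfies $\|\psi-\mathbf 1\|^2\ge1.01n$.*

Thus the sampling ratio needed to find a correlated estimate of *every* real signal with $o(n)$ products lies between $3$ and $10$. For an independent signal it is $1/2$.

## IV. Proofs

### A. Reduction to a planted model

For $g\in\mathbb F^m$, let $\mathsf P_g$ be the law of $(A,x)$ given by
$$x\sim\sigma,\qquad A=gx^*+W(I-xx^*), \tag{3}$$
where $W$ is an independent standard Gaussian matrix. Then $Ax=g$. Let $\mathsf P$ be the mixture of $\mathsf P_g$ over $g\sim\mu^{\otimes m}$.

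**Proposition 1.** *Use the parameters of Section II-B, and let $n\le m\le\delta n$. For every $\gamma>0$ there is $c>0$ such that a standard Gaussian $A$ satisfies $\Pr(Z(A)<e^{-\gamma n})\le e^{-cn}$ for large $n$.*

**Proposition 2.** *Let $\mu$ be any phase-invariant sub-Gaussian law with $\delta\kappa<1$, and let $n\le m\le\delta n$. For every $\epsilon>0$ there is $c'>0$ such that, for large $n$, every product algorithm with at most $c'n$ products and no advice satisfies $\mathsf P(|z^*x|\ge\epsilon)\le e^{-c'n}$.*

Proposition 1 is proved in Appendix A, and Proposition 2 in Section IV-B.

*Proof of Theorem 1.* Take as reference the law under which $A$ is Gaussian and $x\sim\sigma$ is independent of $A$. The law $\mathsf P$ has density $\prod_iw(a_i^*x)$. The law in Theorem 1 has the same density divided by $Z(A)$. Hence the success event $\mathcal S$ satisfies
$$\Pr(\mathcal S)\le\Pr(Z<e^{-\gamma n})+e^{\gamma n}\mathsf P(\mathcal S).$$
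A union bound over the advice strings gives $\mathsf P(\mathcal S)\le2^{cn+1}e^{-c'n}$. Take $\gamma=c'/2$, and then take $c$ small. ∎

### B. Hardness in the planted model

Fix $\varrho<1$ with $\delta\kappa<\varrho^2$. Let $B$ be a large constant, and put
$$\zeta=B^{-3},\qquad\eta=B^{-22}.$$
The constants $C,C_0,c_1,c_2$ depend only on $\delta,\mu,\varrho$. The small positive constant $c_B$ may also depend on $B$, and may decrease from line to line. We show that $|z^*x|^2\le3\eta$ outside an exponentially unlikely event. Since $B$ can be arbitrarily large, this proves Proposition 2.

**1) Conditioning on the amplitudes.** Write $g_i=\psi_i\theta_i$ for the entries of $Ax$. The vector $\theta$ consists of independent random phases and is independent of $\psi$. Put $\Lambda=\operatorname{diag}(\psi_i1_{\{\psi_i\le B\}})$. With probability at least $1-e^{-c_Bn}$,
$$\|g-\Lambda\theta\|\le\eta\sqrt n,\qquad\|\Lambda^2-I\|_F\le\varrho\sqrt n. \tag{4}$$
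The first bound holds because $\psi_i^2$ is sub-exponential and $\delta\,\mathbb E[\psi_i^21_{\{\psi_i>B\}}]<\eta^2/2$ for large $B$. The second follows from Hoeffding's inequality, since $(\Lambda_{ii}^2-1)^2$ is bounded and at most $(\psi_i^2-1)^2$.

Both bounds depend only on $\psi$, and together they imply $\|g\|^2\le3m$. Fix such a $\psi$, and fix the seed.

**2) A stronger oracle.** We maintain spaces $V_t=\operatorname{span}(v_1,\dots,v_t)$ and $U_t=\operatorname{span}(u_1,\dots,u_t)$ with $AV_t^\perp\subseteq U_t^\perp$. Define
$$\alpha_s=v_s^*x,\qquad q_t=\sum_{s\le t}|\alpha_s|^2,\qquad\tau_s=\frac{\alpha_s}{\sqrt{1-q_{s-1}}}.$$
Step $s$ has one of two types.

- In a *right step*, the algorithm chooses a unit $v_s\perp V_{s-1}$. It receives $\xi_s=Av_s$ and also $\tau_s$. We set $u_s=0$ and $r_s=0$.
- In a *left step*, it chooses a unit $u_s\perp U_{s-1}$. Write $P_{V_{s-1}^\perp}A^*u_s=r_sv_s$, with $r_s>0$ and $\|v_s\|=1$. It receives $r_s$, $v_s$ and $\xi_s=Av_s-r_su_s$.

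In both cases $Av_s=r_su_s+\xi_s$ and $\xi_s\perp U_s$. After $t$ steps, $A$ is known on $V_t$. Since $A^*U_t\subseteq V_t$, the map $A^*$ is known on $U_t$.

Each requested product can therefore be simulated with one step. We use a last right step to place $z$ in $V_T$, where $T\le c_Bn$ is the total number of steps. Redundant steps are replaced by arbitrary ones. Then $|z^*x|^2\le q_T$.

The part of $g$ not yet explained is the vector
$$g^{(t)}=AP_{V_t^\perp}x=g-\sum_{s\le t}\alpha_s(r_su_s+\xi_s)\in U_t^\perp.$$
It satisfies
$$r_s\alpha_s=u_s^*g^{(s-1)}. \tag{5}$$
Thus $\alpha_s$, $\tau_s$ and $g^{(s)}$ can be computed recursively from $\theta$ and the transcript.

Define a reference law $\mathsf Q$ on transcripts by drawing the following independently, given the past. The vector $\xi_s$ is standard Gaussian in $U_s^\perp$. In a right step, $\tau_s$ is a coordinate of a uniform unit vector in $\mathbb F^{n-s+1}$. In a left step, $r_s^2\sim\chi^2_{n-s+1}$ and $v_s$ is uniform on the sphere of $V_{s-1}^\perp$. The law $\mathsf Q$ does not depend on $\theta$.

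**Lemma 1.** *Put $h_t=g^{(t)}/\sqrt{1-q_t}$. Under $\mathsf P_g$, given the first $t$ steps, the pair*
$$\big(A|_{V_t^\perp},\ P_{V_t^\perp}x/\sqrt{1-q_t}\big)$$
*has law (3) on the spaces $V_t^\perp$ and $U_t^\perp$, with $h_t$ in place of $g$.*

*Let $n'=n-s+1$ and $m'=\dim U_{s-1}^\perp$. The conditional density $\ell_s$ of step $s$ relative to $\mathsf Q$ vanishes if $|\tau_s|\ge1$. Otherwise,*
$$\ell_s\le e^{\beta(\|h_{s-1}\|^2-\|h_s\|^2)/2}\times\begin{cases}(1-|\tau_s|^2)^{-\beta m'/2}&\text{(right)},\\ (n'/r_s^2)^{\beta/2}(1-|\tau_s|^2)^{\beta(n'-m')/2-1}&\text{(left)}.\end{cases}$$

Write $L_t=\prod_{s\le t}\ell_s$ and $\Xi_t=[\xi_1\ \cdots\ \xi_t]$. We need two events, both determined by the first $t$ steps.

The event $\mathcal B_t$ requires $r_s^2\ge n/2$ in each left step, and
$$\sum_{\text{right }s\le t}|\tau_s|^2\le\eta^2,\qquad\big\|[r_su_s+\xi_s]_{s\le t}\big\|\le C_0\sqrt n.$$

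The event $\mathcal G_t$ requires $|r_s^2-n|\le\zeta n$ in each left step, and
$$\big|\,\|H\Xi_ty\|-\|H\|_F\big|\le\zeta\sqrt n \tag{6}$$
for all unit $y\in\mathbb F^t$ and all $H\in\{I,\Lambda,\Lambda^2-I\}$.

**Lemma 2.** *For $T\le c_Bn$ and large $n$, we have $\mathsf P_g(\mathcal B_T^c)\le e^{-c_Bn}$ and $\mathsf Q(\mathcal G_T^c)\le e^{-c_1B^{-10}n}$.*

These lemmas are proved in Appendices B and C.

**3) Stopping before the first substantial gain.** Put
$$D_t=\sum_{s\le t}|u_s^*g^{(s-1)}|^2=\sum_{s\le t}r_s^2|\alpha_s|^2,\qquad\mathcal E_t=\mathcal B_t\cap\{D_t\le\eta n<D_{t+1}\}.$$
The algorithm chooses $u_{t+1}$ from the first $t$ steps. Hence $\mathcal E_t$ depends only on those steps and on $\theta$.

On $\mathcal B_t\cap\{D_t\le\eta n\}$ we have $q_t\le2D_t/n+\eta^2\le3\eta$. Consequently,
$$\mathsf P(q_T>3\eta\mid\psi)\le e^{-c_Bn}+\sum_{t<T}\mathbb E_{\mathsf Q}\mathbb E_\theta\big[L_t1_{\mathcal E_t}\big]. \tag{7}$$

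Work on $\mathcal E_t\cap\{L_t>0\}$, and abbreviate $q=q_t$, $\Xi=\Xi_t$ and $\alpha=(\alpha_s)_{s\le t}$. The exponential factors in Lemma 1 telescope, and $\prod_{s\le t}(1-|\tau_s|^2)=1-q$.

A left step has $n'-m'-2/\beta\ge-(m-n+T+2)$. A right step has $m'\le(m-n)+n$, and the extra $n$ contributes at most $2\eta^2n$ in total to $(2/\beta)\log L_t$. Therefore
$$\frac2\beta\log L_t\le-(m-n+T+2)\log(1-q)+\|g\|^2-\frac{\|g^{(t)}\|^2}{1-q}+2\eta^2n+CT.$$
On $\mathcal B_t$ we have $\|g-g^{(t)}\|\le C\sqrt{\eta n}$, so $\|g^{(t)}\|^2\ge\|g\|^2-C\sqrt\eta\,n$. Using $(1-q)^{-1}\ge1+q$ and $q\le3\eta$, we obtain
$$\frac2\beta\log L_t\le(m-n-\|g\|^2)q+\|g\|^2-\|g^{(t)}\|^2+C\eta^{3/2}n+CT. \tag{8}$$

In particular, $\log L_t\le CB^{-11}n+CT$. For large $B$ and $T\le c_Bn$, Lemma 2 now gives
$$\mathbb E_{\mathsf Q}\mathbb E_\theta\big[L_t1_{\mathcal E_t\setminus\mathcal G_t}\big]\le e^{-c_1B^{-10}n/2}. \tag{9}$$

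**4) Completing the square.** Assume now that $\mathcal G_t$ also holds. Put $f=g-\Xi\alpha$. Then
$$f=g^{(t)}+\sum_{s\le t}r_s\alpha_su_s,\qquad g^{(t)}\perp U_t.$$
It follows that $\|g^{(t)}\|^2=\|f\|^2-D_t$ and $D_{t+1}=\|P_{U_{t+1}}f\|^2$. Hence
$$\|g\|^2-\|g^{(t)}\|^2=2\operatorname{Re}(g^*\Xi\alpha)-\|\Xi\alpha\|^2+D_t.$$

Let $p=\Lambda\Xi\alpha$. From (4), (6) and $q\le3\eta$,
$$\|\Xi\alpha\|^2\ge mq-C\zeta\eta n,\qquad D_t\le nq+C\zeta\eta n,$$
$$\|p\|^2\le\|g\|^2q+C\zeta\eta n,\qquad|g^*\Xi\alpha-\theta^*p|\le C\eta^{3/2}n.$$
On substituting into (8), the terms $(m-n)q$ cancel. Since $\sqrt\eta\le\zeta$, this leaves
$$\frac2\beta\log L_t\le2\operatorname{Re}(\theta^*p)-\|p\|^2+C\zeta\eta n+CT.$$

Let $\Pi$ project onto the sum of $\Lambda U_{t+1}$ and the range of $\Lambda\Xi$. It has rank at most $2T$ and does not depend on $\theta$. Put $d=\Pi\theta-p$. Since $\Pi p=p$,
$$\frac2\beta\log L_t\le\|\Pi\theta\|^2-\|d\|^2+C\zeta\eta n+CT. \tag{10}$$

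**5) Using flatness.** We show that $\|d\|$ must be large on $\mathcal E_t\cap\mathcal G_t$. For $u\in U_{t+1}$ we have $u^*\Lambda\theta=u^*\Lambda\Pi\theta$. Thus
$$P_{U_{t+1}}f=P_{U_{t+1}}\big[\Lambda d+(\Lambda^2-I)\Xi\alpha+(g-\Lambda\theta)\big].$$
Taking norms and using (4) and (6),
$$\sqrt{\eta n}<\sqrt{D_{t+1}}\le B\|d\|+(\varrho+\zeta)\sqrt{nq}+\eta\sqrt n.$$
Moreover,
$$nq\le\frac{D_t}{1-\zeta}+\eta^2n\le\eta n\Big(\frac1{1-\zeta}+\eta\Big).$$
Because $\varrho<1$, it follows for large $B$ that
$$\|d\|\ge\frac{1-\varrho}{2B}\sqrt{\eta n}.$$
The term $\|d\|^2$ therefore dominates $C\zeta\eta n=CB^{-3}\eta n$ in (10), and
$$L_t1_{\mathcal E_t\cap\mathcal G_t}\le\exp\Big(\frac\beta2\|\Pi\theta\|^2-c_2B^{-2}\eta n+CT\Big). \tag{11}$$

**6) Averaging over the phases.** Independent phases satisfy
$$\mathbb E_\theta e^{\beta\operatorname{Re}(\theta^*y)}\le e^{\beta\|y\|^2/2}.$$
Put $y=\sqrt a\,N$, with $N$ standard Gaussian in the range of $\Pi$, and integrate over $N$. For $0<a<1$, this gives
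$$\mathbb E_\theta e^{\beta a\|\Pi\theta\|^2/2}\le(1-a)^{-\beta T}.$$
Choose $1-a=2T/m$ and use $\|\Pi\theta\|^2\le m$ to obtain
$$\mathbb E_\theta e^{\beta\|\Pi\theta\|^2/2}\le\Big(\frac{em}{2T}\Big)^{\beta T}.$$
When $T/n$ is small enough, this factor and $e^{CT}$ are absorbed by the negative term in (11). Together with (7) and (9), this proves $\mathsf P(q_T>3\eta)\le e^{-c_Bn}$, and hence Proposition 2. ∎

### C. Proof of Theorem 2

We use Gordon's inequality [18] in the following form. Let $S\subset\mathbb R^m$ be compact, and let $G\in\mathbb R^m$ and $G'\in\mathbb R^n$ be independent standard Gaussian vectors. Then
$$\Pr\Big(\min_{\|x\|=1}\operatorname{dist}(Ax,S)<s\Big)\le2\Pr\big(\operatorname{dist}(G,S)-\|G'\|\le s\big). \tag{12}$$

For part 2, take $S=\{\pm1\}^m$, so that $\operatorname{dist}(Ax,S)=\|\psi-\mathbf 1\|$. The quantity $\operatorname{dist}(G,S)^2$ concentrates around
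$$(2-2\sqrt{2/\pi})\,m\ge4.042n.$$
Since $\sqrt{4.042}-1>1.01$, part 2 follows from (12). This argument is a case of the Wasserstein bound in [13].

Part 1 requires spectral control that is uniform over the weights. For $M>1$ and $\omega\in[1-M,1-1/M]^m$, put
$$Y_\omega=A^*\operatorname{diag}(\omega)A,\qquad b(\omega)=n+\sum_i\frac{\omega_i}{1-\omega_i}.$$

**Lemma 3.** *For fixed $M,\Delta$ and $\gamma>0$, there are constants $k$ and $c>0$ with the following property. For large $n$, with probability at least $1-e^{-cn}$, the $k$th largest eigenvalue of $Y_\omega$ is at most $b(\omega)+3\gamma n$ for all these $\omega$.*

The proof is in Appendix D.

Let $\tilde\psi_i$ be $\psi_i$ clipped to $[1/M,M]$, and set $\omega_i=1-1/\tilde\psi_i$. As in the orthogonality-promoting initialization of [1], these weights penalize alignment with rows of small amplitude. Expanding gives
$$x^*Y_\omega x-b(\omega)=\|\psi-\mathbf 1\|^2-n-\sum_i\frac{(\psi_i-\tilde\psi_i)^2}{\tilde\psi_i}.$$
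The last sum is at most $(m+\|A\|^2)/M$. On the event $\|A\|\le C_0\sqrt n$, it is at most $\epsilon n/4$ for a sufficiently large constant $M$.

Apply Lemma 3 with $3\gamma=\epsilon/4$. Let $Y=Y_\omega/n+C_1I$, with a constant $C_1$ chosen so that its spectrum lies in $[1,C]$. There is then a level $\ell\ge1$ such that at most $k-1$ eigenvalues of $Y$ exceed $\ell$, while $x^*Yx\ge\ell+\epsilon/2$.

Let $E_1$ be the span of the eigenvectors with eigenvalue at least $\ell+\epsilon/4$. The last inequality implies $\|P_{E_1}x\|^2\ge\epsilon/(4C)$.

The algorithm draws an $n\times k$ Gaussian matrix $R$ and computes $Y^JR$, where $J=\lceil C_2\log n\rceil$. It outputs a uniform unit vector in the range of this matrix.

To analyze it, let $E\supseteq E_1$ be the span of the top $k$ eigenvectors. With probability at least $0.95$, we have $\|R\|\le2\sqrt n$ and the least singular value of $P_ER$ is bounded below by a positive constant. Given a unit $y\in E_1$, solve $P_ERh=Y^{-J}y$. Then
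$$\|Y^JRh-y\|\le C\sqrt n\Big(\frac{\ell}{\ell+\epsilon/4}\Big)^J=o(1)$$
for large $C_2$. So $x$ has a projection of constant length on the computed $k$-dimensional space. A uniform unit vector in that space has constant correlation with $x$ with probability at least $0.95$. ∎

## V. Conclusion

For Gaussian quadratic systems, the information limit cannot be attained for all signals with $o(n)$ matrix–vector products. The obstruction consists of signals with flat amplitudes, and it persists up to at least $3n$ real or $5n$ complex equations.

The constants $3$, $5$ and $10$ are not claimed to be sharp. We have also not shown that $\pi_A$ can be sampled efficiently. Another question is whether these signals remain hard, under small noise, for polynomial-time algorithms that read the entire matrix.

## Appendix

### A. Proof of Proposition 1

Let $G,G'$ be standard Gaussian scalars with squared correlation modulus $u$, and put $K(u)=\mathbb E[w(G)w(G')]$.

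The law $\mu$ is obtained from that of $\sqrt\lambda\,\theta$ by Ornstein–Uhlenbeck smoothing with correlation $\sqrt\nu$. Expanding in the probabilists' Hermite polynomials, or in Laguerre polynomials, gives $K(u)=\sum_{j\ge0}k_ju^j$, where
$$k_j=\nu^{2j}\frac{\mathrm{He}_{2j}(\sqrt\lambda)^2}{(2j)!}\quad(\mathbb R),\qquad k_j=\nu^{2j}\mathrm L_j(\lambda)^2\quad(\mathbb C).$$
The Mehler and Hardy–Hille formulas give, respectively,
$$K(1)=\frac{e^{\lambda\nu/(1+\nu)}+e^{-\lambda\nu/(1-\nu)}}{2\sqrt{1-\nu^2}}\approx1.658,$$
$$K(1)=\frac{e^{-2\lambda\nu^2/(1-\nu^2)}}{1-\nu^2}\,I_0\Big(\frac{2\lambda\nu}{1-\nu^2}\Big)\approx1.657.$$
Both values are below $1.66$. We claim that
$$K(u)\le(1-u)^{-\beta/(2\delta)},\qquad0\le u<1. \tag{13}$$

Let $S_j=\sum_{i\le j}k_i$ and $R_j=\prod_{i=1}^j(1+\beta/(2\delta i))$. These are the partial sums of the coefficients on the two sides, so
$$\frac{(1-u)^{-\beta/(2\delta)}-K(u)}{1-u}=\sum_{j\ge1}(R_j-S_j)u^j. \tag{14}$$
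Both sequences are rational, and they satisfy the following bounds.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\mathbb R$: $S_j\le$ | 1.05 | 1.06 | 1.12 | 1.21 | 1.32 |
| $\mathbb R$: $R_j\ge$ | 1.16 | 1.26 | 1.33 | 1.38 | 1.43 |
| $\mathbb C$: $S_j\le$ | 1.04 | 1.09 | 1.24 | 1.39 | 1.51 |
| $\mathbb C$: $R_j\ge$ | 1.20 | 1.32 | 1.40 | 1.47 | 1.53 |

The first five coefficients of (14) are therefore positive. Their sum is at least $0.80$ in the real case and $0.65$ in the complex case.

For $j\ge6$, use $S_j<1.66$ and the monotonicity of $R_j$. In the real case, $R_6,\dots,R_{13}$ are at least
$$1.47,\ 1.51,\ 1.54,\ 1.57,\ 1.59,\ 1.62,\ 1.64,\ 1.66.$$
In the complex case, $R_6,R_7,R_8$ are at least $1.58,\ 1.63,\ 1.66$. The negative coefficients thus have total size at most $0.68$ and $0.11$, respectively. Comparing each power with $u^5$ shows that (14) is nonnegative, which proves (13).

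Now $\mathbb EZ=1$ and $\mathbb EZ^2=\mathbb EK(u)^m$, where $u=|x^*x'|^2$ for independent $x,x'\sim\sigma$. This variable has the $\mathrm{Beta}(\beta/2,\beta(n-1)/2)$ law. Since $1\le K\le K(1)$, inequality (13) gives
$$K(u)^m\le K(1)^{2\delta}(1-u)^{-\beta(n-2)/2}.$$
Integration yields $\mathbb EZ^2\le Cn$. By the Paley–Zygmund inequality, $\Pr(Z\ge1/2)\ge1/(4Cn)$.

It remains to raise this probability. Since $\mu$ is a Gaussian mixture with bounded centers, $\|\nabla\log w(y)\|\le C(1+|y|)$. Therefore $\log Z$ is $C\sqrt n$-Lipschitz, in Frobenius norm, on the convex set $\mathcal K=\{\|A\|\le C_0\sqrt n\}$. The complement of $\mathcal K$ has exponentially small probability.

Extend $\log Z$ from $\mathcal K$ to a function $F$ with the same Lipschitz constant. Gaussian concentration gives
$$\Pr(|F-\mathbb EF|>s)\le2e^{-cs^2/n}.$$
The Paley–Zygmund bound forces $\mathbb EF\ge-C\sqrt{n\log n}$. Taking $s=\gamma n/2$ completes the proof. ∎

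### B. Proof of Lemma 1

By induction, it suffices to treat one step in model (3), with dimensions $m',n'$ and with $Ax=h$. Write
$$\tau=v^*x,\qquad s=\sqrt{1-|\tau|^2},\qquad x'=\frac{x-\tau v}s,\qquad h'=\frac{h-\tau Av}s.$$

*Right step.* Given $x$, the matrix $A$ is standard Gaussian conditioned on $Ax=h$. Hence $\xi=Av=\bar\tau h+sN$ for a standard Gaussian $N$. This law depends on $x$ only through $\tau$, so $x'$ is uniform on the sphere of $v^\perp$ given $(\tau,\xi)$.

Given $x$ and $\xi$, we have $Ax'=h'$, while $A$ remains standard Gaussian on $\{v,x\}^\perp$. This proves the assertion about the conditional law.

The variable $\tau$ has its reference law. The relative density of $\xi$ is
$$s^{-\beta m'}\exp\Big[\frac\beta2\Big(\|\xi\|^2-\frac{\|\xi-\bar\tau h\|^2}{s^2}\Big)\Big]=s^{-\beta m'}e^{\beta(\|h\|^2-\|h'\|^2)/2}, \tag{15}$$
as is seen by expanding the squares.

*Left step.* Put $b=u^*h$. Then
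$$y=A^*u=\bar b\,x+(I-xx^*)W^*u.$$
So $r^2=\|y\|^2$ has the law of $|b|^2+\chi^2_{n'-1}$, and $\tau=b/r$. The joint law of $(x,y)$ is invariant under simultaneous rotations. Hence $v=y/r$ is uniform and independent of $r$, and $x'$ is uniform given $(r,v)$.

The density of $r^2$ relative to $\chi^2_{n'}$ vanishes for $r\le|b|$. For $r>|b|$ it equals
$$\frac{\Gamma(\beta n'/2)}{\Gamma(\beta(n'-1)/2)}\Big(\frac{\beta r^2}2\Big)^{-\beta/2}s^{\beta(n'-1)-2}e^{\beta|b|^2/2}. \tag{16}$$
The ratio of gamma functions is at most $(\beta n'/2)^{\beta/2}$.

Given $x$, the matrix $(I-uu^*)A$ is independent of $y$. It is standard Gaussian conditioned to map $x$ to $h-bu$. Apply the right-step calculation to this matrix, in dimension $m'-1$. This proves the conditional law, because $u^*A$ vanishes on $v^\perp$. Multiplying the resulting density (15) by (16) gives the stated bound. ∎

### C. Proof of Lemma 2

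Under $\mathsf P_g$, Lemma 1 shows that, given the past, $r_s^2$ stochastically dominates $\chi^2_{n-s}$ in a left step.

In a right step, $\tau_s$ is a coordinate of a uniform unit vector in dimension at least $n/2$. Comparison with Gaussian moments gives $\mathbb E[e^{n|\tau_s|^2/8}\mid\text{past}]\le2$. Hence
$$\mathsf P_g\Big(\sum_{\text{right }s}|\tau_s|^2>\eta^2\Big)\le2^Te^{-\eta^2n/8}.$$
Finally, $\|[Av_s]_{s\le T}\|\le\|g\|+\|W\|\le C_0\sqrt n$ outside an exponentially unlikely event. This proves the first assertion.

Under $\mathsf Q$, the conditions on $r_s$ fail with probability at most $2Te^{-c\zeta^2n}$, provided $T\le\zeta n/2$. Here and below, $c$ does not depend on $B$.

Realize $\xi_s=N_s-P_{U_s}N_s$, where $N_s$ is standard Gaussian and independent of the past. Then
$$\Xi_T=N-[u_1\ \cdots\ u_T]\,\Gamma,\qquad\Gamma_{js}=1_{\{j\le s\}}u_j^*N_s,$$
where $N=[N_1\ \cdots\ N_T]$ is a standard Gaussian matrix.

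For fixed unit $y,y'$, the quantity $y^*\Gamma y'$ is a sum of conditionally Gaussian martingale differences. Their conditional variances are at most $|y'_s|^2$. A net argument gives
$$\mathsf Q\Big(\|\Gamma\|>\frac{\zeta\sqrt n}{2B^2}\Big)\le C^Te^{-c\zeta^2n/B^4}.$$

Each matrix $H$ in (6) is fixed, with $\|H\|\le B^2$ and $\|H\|_F\le C\sqrt n$. For a fixed unit $y$, the quantity $\|HNy\|$ is a $B^2$-Lipschitz function of a standard Gaussian vector and has mean square $\|H\|_F^2$. Gaussian concentration and a net of mesh $c\zeta$ give
$$\mathsf Q\Big(\sup_{\|y\|=1}\big|\,\|HNy\|-\|H\|_F\big|>\frac{\zeta\sqrt n}2\Big)\le(C/\zeta)^{2T}e^{-c\zeta^2n/B^4}.$$
Since $\zeta^2/B^4=B^{-10}$, the second assertion follows for $T\le c_Bn$. ∎

### D. Proof of Lemma 3

Fix $\omega$, and let $\mathcal K=\{\|A\|\le C_0\sqrt n\}$. Consider
$$S=\Big\{y:\ \sum_i\omega_iy_i^2\ge b(\omega)+\gamma n,\ \|y\|\le C_0\sqrt n\Big\}.$$
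The scalar inequality
$$\omega_iy_i^2-(y_i-G_i)^2\le\frac{\omega_i}{1-\omega_i}G_i^2$$
shows that $\operatorname{dist}(G,S)^2\ge(1+\gamma/2)n$ with probability $1-o(1)$. By (12), the largest eigenvalue of $Y_\omega$ is at most $b(\omega)+\gamma n$ with probability $1-o(1)$. The $o(1)$ terms are uniform in $\omega$.

Let $F_k$ be the average of the $k$ largest eigenvalues of $Y_\omega$. It is the maximum of $k^{-1}\operatorname{tr}(PY_\omega)$ over rank-$k$ projections $P$. It is therefore $2MC_0\sqrt{n/k}$-Lipschitz as a function of $A\in\mathcal K$.

A Lipschitz extension of $F_k$ has median at most $b(\omega)+\gamma n$. Gaussian concentration gives
$$\Pr\big(A\in\mathcal K,\ F_k>b(\omega)+2\gamma n\big)\le e^{-c\gamma^2kn},$$
with $c$ independent of $k$.

Take a grid of weight vectors with a sufficiently small constant spacing. It has at most $e^{Cn}$ points. On $\mathcal K$, rounding to this grid changes $b(\omega)$ and each eigenvalue by at most $\gamma n/2$. A union bound, with $k$ a large constant, completes the proof. ∎
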